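\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Bk}{{\bm k}}
\newcommand{\Bj}{{\bm j}}

\title{Frequency Order without Spectral Comparison Conditions\\ for Linear Approximation Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The general frequency principle of Wang and Gu orders the learning times of two Fourier modes under gradient descent, provided that their local spectral measures are sufficiently separated. We determine the optimal constant in its spectral-mean criterion. For two standard families, we then replace spectral separation by conditions on the frequencies themselves. For Legendre bases with $M$ functions per coordinate, the relative error is monotone in the frequency at every iteration, even between adjacent frequencies, up to frequency $M-o(M)$. Beyond $M$ the order reverses. For $n$ random ReLU$^p$ features in dimension $d$, we find the learning time of frequency $\Bk$, with its exact leading constant, for $1\ll\norm{\Bk}\ll(n/\log n)^{1/d}$. This orders any number of non-negligible components of an arbitrary target within one training run, and the frequency ratios may tend to one.
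\end{abstract}

\section{Introduction}\label{sec:intro}
The frequency principle, or spectral bias, is the observation that gradient descent tends to fit the slowly oscillating part of a target first \cite{rahaman,xu}. On a bounded box, Fourier modes are usually not eigenfunctions of the training operator. It is therefore unclear, even for a model that is linear in its parameters, when the smaller of two frequencies is really learned earlier.

One line of work derives the principle from the Fourier decay of the model and its gradients \cite{rahaman,xu,luo}. Another computes the spectrum of the training operator. Symmetry separates the frequencies on spheres \cite{basri,cao} and on uniform grids \cite{dolean}. For ReLU features on an interval or a ball, eigenvalues and eigenfunctions are studied in \cite{hong,zhang,macia}. Sharp orders of the Gram eigenvalues of ReLU$^p$ features on the sphere are obtained in \cite{liu1}, and stability on bounded domains is studied in \cite{liu2}. Such spectral results describe the decay of the error along eigenfunctions.

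The closest work is that of Wang and Gu \cite{wg}, whose framework we use. They train the coefficients of
\begin{equation}\label{eq:h}
h_{\bm c}=\sum_{s=1}^n c_s\phi_s
\end{equation}
and define the time $T_\eps(\Bk)$ at which a Fourier mode reaches relative error $\eps$. Their comparison theorem \cite[Theorem~4.2]{wg} gives $T_\eps(\Bk)<T_\eps(\Bk')$ when an upper bound for the first time lies below a lower bound for the second. In terms of arithmetic and harmonic means of the Gram eigenvalues, it suffices that
\begin{equation}\label{eq:wg}
\bar\lambda_{\Bk'}<\kappa(\eps)\lambda^H_{\Bk},\qquad
\kappa(\eps)=\frac{\ee\eps\log(1/\eps)}{1+\ee\eps(1+\log(1/\eps))}.
\end{equation}
They also compare the components of a two-frequency target. For Legendre bases these conditions are checked numerically, pair by pair. They leave open the problems of finding broader classes in which the learning order is the frequency order, and of treating more than two components.

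We make three contributions. First, Theorem~\ref{thm:sharp} gives the largest constant for which \eqref{eq:wg} implies the learning order in every class. For $\eps\le1/8$ it is $\ee\eps\log(1/\eps)$, so the denominator in \eqref{eq:wg} can be removed and no further improvement is possible.

Second, we prove an exact frequency principle for Legendre classes. The relative movement and the training loss are monotone in each frequency coordinate on the whole lattice (Theorem~\ref{thm:movement}). With $M$ functions per coordinate, the learning times are monotone for every $\eps$ up to frequency $M-1-5M^{1/3}(\log M)^{2/3}$ (Theorem~\ref{thm:order}). No gap between the frequencies is required. This range is asymptotically optimal, because the order reverses beyond $M$ (Theorem~\ref{thm:reversal}). The main new tool is an inequality for sums of squares of spherical Bessel functions (Lemma~\ref{lem:shift}).

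Third, we treat targets with arbitrarily many components. Theorem~\ref{thm:general} bounds their learning times in any class. For $n$ random ReLU$^p$ features with biases in $[-B,B]$, Theorem~\ref{thm:relu} gives, with high probability,
\[
T_\eps(\Bk;f)=(1+o(1))\,\frac{B|\Sph|}{(2\pi)^{d-1}}\,
\frac{\norm{\Bk}^{d+2p+1}}{\eta n}\log\frac1\eps,
\qquad 1\ll\norm{\Bk}\ll\Bigl(\frac{n}{\log n}\Bigr)^{1/d}.
\]
Here $\eta$ is the step size. The formula holds simultaneously for all $f\in L^2$ and all components whose amplitudes are not too small. Table~\ref{tab} summarizes the comparison with \cite{wg}.

\begin{table}[ht]
\centering\small
\caption{Results on learning order for linear approximation classes.}\label{tab}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{p{.2\textwidth}p{.31\textwidth}p{.39\textwidth}}
\hline
Setting & Wang and Gu \cite{wg} & This work\\
\hline
Arbitrary class & Sufficient constant $\kappa(\eps)$ & Optimal constant for every $\eps$\\
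Legendre, movement & Decay as $\norm{\Bk}\to\infty$ & Monotone for single-frequency targets\\
Legendre, times & Spectral condition for each pair & All pairs up to $M-o(M)$; then reversal\\
One training run & Two components & Any number of components\\
ReLU$^p$ features & Not treated & Exact leading term at finite width\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:prelim} fixes the notation and collects facts about Bessel functions. Section~\ref{sec:movement} proves the monotonicity of movement. Section~\ref{sec:times} contains the results on learning times, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Notation and preliminary results}\label{sec:prelim}
We recall the quantities introduced in \cite{wg} and then express the Legendre coefficients of a Fourier mode through Bessel functions.

\subsection{Training operator and learning times}
After rescaling the box, we take $\Omega=[-1,1]^d$. Norms and inner products of functions are those of $L^2(\Omega)$ unless stated otherwise, and $\norm{\Bk}$ is the Euclidean norm. For a fixed $\vartheta\in\R^d$, the modes
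\[
\chi_\Bk(\bm x)=2^{-d/2}\ee^{\ii\Bk\cdot\bm x},\qquad \Bk\in\Lambda=\pi(\mathbb Z^d+\vartheta),
\]
are an orthonormal basis. We write $f_\Bk=\ip{f}{\chi_\Bk}$.

Let $P_V$ be the orthogonal projection onto $V=\operatorname{span}\{\phi_s\}$. Linear independence is not needed. The training operator $\cS u=\sum_s\ip{u}{\phi_s}\phi_s$ has range $V$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its nonzero eigenvalues, with orthonormal eigenfunctions $q_j$. As in \cite[Theorem~4.2]{wg}, we assume throughout that
\[
h^{(0)}=0,\qquad 0<\eta\le1/\lambda_1,\qquad 0<\eps<1.
\]
Gradient descent for $\frac12\norm{h_{\bm c}-f}^2$ replaces $c_s$ by $c_s-\eta\ip{h_{\bm c}-f}{\phi_s}$. Hence
\begin{equation}\label{eq:gd}
h^{(t)}=f-(I-\eta\cS)^tf,\qquad h^{(\infty)}=P_Vf.
\end{equation}
Put $e^{(t)}_\Bk=h^{(t)}_\Bk-f_\Bk$. When $e^{(0)}_\Bk\ne e^{(\infty)}_\Bk$, the relative error and the learning time are
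\[
R_\Bk(t)=\frac{|e^{(t)}_\Bk-e^{(\infty)}_\Bk|}{|e^{(0)}_\Bk-e^{(\infty)}_\Bk|},\qquad
T_\eps(\Bk;f)=\min\{t\in\N_0:R_\Bk(s)\le\eps\text{ for all }s\ge t\}.
\]

The capacity of a frequency is $\ell_\Bk=\norm{P_V\chi_\Bk}^2$. If $\ell_\Bk>0$, the local spectral measure gives $\lambda_j$ the weight $\varpi_j(\Bk)=|\ip{q_j}{\chi_\Bk}|^2/\ell_\Bk$. Its arithmetic and harmonic means are $\bar\lambda_\Bk$ and $\lambda^H_\Bk$. For the single-frequency target $f=\chi_\Bk$, we denote the learning time by $T_\eps(\Bk)$. The relative error and the relative movement are then
\begin{equation}\label{eq:rho}
\rho_\Bk(t)=\sum_j\varpi_j(\Bk)(1-\eta\lambda_j)^t,\qquad
\Gamma_t(\Bk)=h^{(t)}_\Bk=\ell_\Bk(1-\rho_\Bk(t)).
\end{equation}
In particular, $\rho_\Bk$ is nonincreasing.

\subsection{Legendre coefficients of Fourier modes}
Let $P_j$ be the Legendre polynomial of degree $j$, and put $u_j(x)=\sqrt{\pi x/2}\,J_{j+1/2}(x)$ for $x>0$. We use the following standard facts \cite[\S\S10.47--10.54]{dlmf}:
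\begin{gather}
\frac12\int_{-1}^1P_j(y)\ee^{\ii xy}\dd y=\ii^j\frac{u_j(x)}x,\qquad
u_j''+Q_ju_j=0,\quad Q_j(x)=1-\frac{j(j+1)}{x^2},\label{eq:ode}\\
u_0=\sin x,\qquad u_{m-1}'=\frac mxu_{m-1}-u_m,\qquad u_m'=u_{m-1}-\frac mxu_m.\label{eq:rec}
\end{gather}
Both $u_j$ and $u_j'$ are positive for small $x>0$, and $u_j^2+u_j'^2\to1$ as $x\to\infty$. Define
\[
W_j(x)=(2j+1)\frac{u_j(x)^2}{x^2},\qquad F_m(x)=\sum_{j=0}^{m-1}W_j(x),
\]
and extend these functions evenly and continuously to $\R$. For $d=1$, $W_j(k)$ is the squared modulus of the coefficient of $\chi_k$ along $\sqrt{j+1/2}\,P_j$. Thus $F_m(k)\in[0,1]$ is the capacity of the polynomials of degree less than $m$. By \eqref{eq:rec}, $F_2>0$ everywhere.

The next lemma is classical. Part (a) is a finite sum rule of the type studied in \cite{suttorp}, and (c) is Sonin's argument.

\begin{lemma}\label{lem:bessel}
Let $m\ge1$, $j\ge0$ and $x>0$.
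\begin{enumerate}
\item[(a)] We have $F_m'=-2m\,u_{m-1}u_m/x^2$ and
\[
1-F_m=u_{m-1}^2+u_m^2-\frac{2m}xu_{m-1}u_m=u_{m-1}u_m'-u_{m-1}'u_m .
\]
\item[(b)] The function $u_j$ is positive on $(0,j+3/2]$.
\item[(c)] We have $u_j^2+u_j'^2\ge Q_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The last two expressions agree by \eqref{eq:rec}. Call their value $H_m$. The relation $u_{m-1}+u_{m+1}=(2m+1)u_m/x$ gives $H_m-H_{m+1}=W_m$, and directly $H_1=1-W_0$. Hence $H_m=1-F_m$. Differentiating the Wronskian and using \eqref{eq:ode} gives the formula for $F_m'$.

(b) The case $j=0$ is clear. For $j\ge1$, let $x_0=\sqrt{j(j+1)}$. On $(0,x_0)$ the functions $u_j''$ and $u_j$ have the same sign, so $u_j,u_j'>0$ on $(0,x_0]$. Since $Q_j\le1$, Sturm comparison with $\cos(x-x_0)$ excludes a zero in $[x_0,x_0+\pi/2)$.

(c) We may assume $Q_j(x)>0$. On $[x,\infty)$, the function $u_j^2+u_j'^2/Q_j$ has derivative $-Q_j'u_j'^2/Q_j^2\le0$ and tends to one. Hence $Q_j\le Q_ju_j^2+u_j'^2\le u_j^2+u_j'^2$.
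\end{proof}

\section{Monotone movement and representational limits}\label{sec:movement}
The capacity $F_m$ oscillates as a function of a real frequency. We show that it is nevertheless monotone along every lattice, and we transfer this property to gradient descent.

\subsection{A shift inequality for the capacity}

\begin{lemma}\label{lem:shift}
Let $m\ge1$, $k\ge0$ and $K=k+\pi$. Then $F_m(K)\le F_m(k)$. If $m<K-1/2$, then
\begin{equation}\label{eq:gain}
F_m(K)\le\Bigl(1-\frac1{8K^5}\Bigr)F_m(k).
\end{equation}
\end{lemma}

\begin{proof}
By continuity we may assume $k>0$. For $m=1$, both claims follow from $F_1(K)=(k/K)^2F_1(k)$. If $K\le m$, then $F_m'<0$ on $[k,K]$ by Lemma~\ref{lem:bessel}(a),(b). It remains to treat $2\le m<K$.

Write $a=u_{m-1}$, $Q=Q_{m-1}$, $y=a^2$ and $A=2m(m-1)\int_k^Ky\,x^{-3}\dd x$. Substituting $u_m=ma/x-a'$ in Lemma~\ref{lem:bessel}(a) gives $-F_m'=2m(m-1)y/x^3-m(y/x^2)'$. Therefore
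\begin{equation}\label{eq:diff}
F_m(k)-F_m(K)=A+m\Bigl(\frac{y(k)}{k^2}-\frac{y(K)}{K^2}\Bigr)\ge A-\frac m{K^2}\bigl(y(K)-y(k)\bigr).
\end{equation}
Since $a''+Qa=0$, its square satisfies $y'''+4Qy'+2Q'y=0$. We multiply this equation by $\psi(x)=\sin^2(x-k)$ and integrate by parts. At both endpoints $\psi=\psi'=0$ and $\psi''=2$, so
\[
2\bigl(y(K)-y(k)\bigr)=\int_k^K(\psi'''+4Q\psi'+2Q'\psi)\,y\dd x
=4m(m-1)\int_k^K(\psi-x\psi')\frac{y}{x^3}\dd x ,
\]
where we used $\psi'''=-4\psi'$. On $[k,K]$ we have $\psi\le K-x$ and $|\psi'|\le1$. Hence $\psi-x\psi'\le K$, and $y(K)-y(k)\le KA$. Now \eqref{eq:diff} gives
\begin{equation}\label{eq:main-ineq}
F_m(k)-F_m(K)\ge(1-m/K)A\ge0.
\end{equation}

Suppose also that $m<x_1:=K-1/2$. On $J=[K-1,K]$ we have $0<Q\le1$, and $Q(x_1)\ge1/m>1/K$. Let $L$ be the tangent line of $a$ at $x_1$. Lemma~\ref{lem:bessel}(c) gives
\[
\norm{L}_{L^2(J)}^2=a(x_1)^2+\frac{a'(x_1)^2}{12}\ge\frac1{12K}.
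\]
Taylor's formula and Young's inequality on each half of $J$ give
\[
\norm{a-L}_{L^2(J)}\le\tfrac18\norm{a''}_{L^2(J)}\le\tfrac18\norm{a}_{L^2(J)}.
\]
Thus $\int_Jy\ge(8/9)^2/(12K)>1/(16K)$, and $A\ge1/(4K^4)$. Since $1-m/K>1/(2K)$, the difference in \eqref{eq:main-ineq} is at least $1/(8K^5)$. This proves \eqref{eq:gain}, because $F_m(k)\le1$.
\end{proof}

The lattice spacing is essential. Since $F_1(\pi)=0$, the inequality fails for every positive shift that is not a multiple of $\pi$.

\subsection{Movement in Legendre classes}
Let $\alpha:\N_0^d\to[0,\infty)$ be nonzero, finitely supported and nonincreasing in each index. The associated \emph{Legendre class} has the basis
\[
\phi_\Bj(\bm x)=\alpha_\Bj^{1/2}\prod_{i=1}^d\sqrt{j_i+1/2}\,P_{j_i}(x_i),\qquad \alpha_\Bj>0 .
\]
The nonzero eigenvalues of $\cS$ are the positive numbers $\alpha_\Bj$. The orthonormal basis corresponds to $\alpha_\Bj=1$ on the support, and the standard basis to $\alpha_\Bj=\prod_i(j_i+1/2)^{-1}$. The support may be a cube, a total-degree set or a hyperbolic cross.

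Write $\Bk\preceq\Bk'$ if $|k_i'|-|k_i|\in\pi\N_0$ for every $i$. On integer and half-integer lattices, this simply means $|k_i|\le|k_i'|$ for every $i$.

\begin{theorem}\label{thm:movement}
For every Legendre class, all $\Bk\preceq\Bk'$ in $\Lambda$ and every $t\in\N_0$,
\[
\ell_\Bk\ge\ell_{\Bk'},\qquad \Gamma_t(\Bk)\ge\Gamma_t(\Bk'),\qquad
\sup_{\norm f\le1}|h^{(t)}_\Bk|\ge\sup_{\norm f\le1}|h^{(t)}_{\Bk'}|.
\]
At every iteration, the loss for the target $\chi_\Bk$ is at most the loss for the target $\chi_{\Bk'}$.
\end{theorem}

\begin{proof}
By \eqref{eq:gd}, the capacity, the movement and the square of the supremum have the form $\sum_\Bj g(\alpha_\Bj)\prod_iW_{j_i}(k_i)$. The respective functions $g(\lambda)$ are $\mathbf 1_{\lambda>0}$, $1-(1-\eta\lambda)^t$ and $(1-(1-\eta\lambda)^t)^2$. Each is nondecreasing on $[0,1/\eta]$ and vanishes at zero. If all coordinates but $k_i$ are fixed, the sum becomes
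\[
\sum_{j\ge0}b_jW_j(k_i)=\sum_{m\ge1}(b_{m-1}-b_m)F_m(k_i)
\]
with a nonincreasing, finitely supported sequence $b_j$. By Lemma~\ref{lem:shift}, it does not increase when $|k_i|$ increases by $\pi$. Repeating this step proves the three inequalities. Finally, the loss for $\chi_\Bk$ equals $\frac12(1-\Gamma_{2t}(\Bk))$.
\end{proof}

The theorem also applies in the mean to a single run with infinitely many components. Let $f=\sum_{\bm l}\xi_{\bm l}a_{\bm l}\chi_{\bm l}$, with any $a\in\ell^2(\Lambda)$ and independent uniform signs $\xi_{\bm l}$. Then \eqref{eq:gd} gives $\mathbb E[h^{(t)}_\Bk/f_\Bk]=\Gamma_t(\Bk)$ whenever $a_\Bk\ne0$.

\section{Learning times and frequency order}\label{sec:times}
Learning times are measured against the attainable limit, so their order does not follow from Theorem~\ref{thm:movement}. We first consider single-frequency targets, in arbitrary classes and then in Legendre classes. General targets follow.

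\subsection{The optimal comparison constant}
For integers $t\ge1$, put $x_t=1-\eps^{1/t}$ and
\[
y_t=\begin{cases}x_t,&\eps\ge(1-1/t)^t,\\[2pt]
\bigl(1+\eps\,t^t/(t-1)^{t-1}\bigr)^{-1},&\eps<(1-1/t)^t.\end{cases}
\]
Set $y_0=1$ and $\kappa_*(\eps)=\inf_{t\in\N_0}x_{t+1}/y_t$.

\begin{theorem}\label{thm:sharp}
Let $\Bk,\Bk'\in\Lambda$ be distinct.
\begin{enumerate}
\item[(a)] In every class with $\ell_\Bk,\ell_{\Bk'}>0$, the condition $\bar\lambda_{\Bk'}<\kappa_*(\eps)\lambda_\Bk^H$ implies $T_\eps(\Bk)<T_\eps(\Bk')$.
\item[(b)] Statement (a) is false with any larger constant, even for $n=3$.
\item[(c)] If $\eps\le1/8$, then $\kappa_*(\eps)=\ee\eps\log(1/\eps)$.
\end{enumerate}
\end{theorem}

The use of Jensen's inequality for $\Bk'$ is taken from \cite{wg}. For $\Bk$ we use a least concave majorant, a standard device in moment problems \cite{karlin}.

\begin{proof}
For $t\ge1$, let $g_t(Y)=(1-1/Y)^t$ on $[1,\infty)$. It is concave for $Y\ge(t+1)/2$. For $t\ge2$, the ratio $g_t(Y)/(Y-1)=(Y-1)^{t-1}/Y^t$ is largest at $Y=t$. Hence
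\[
G_t(Y)=\begin{cases}(Y-1)(t-1)^{t-1}/t^t,&1\le Y<t,\\ g_t(Y),&Y\ge t,\end{cases}
\]
is a strictly increasing concave majorant of $g_t$. By construction, $G_t(1/y_t)=\eps$.

(a) Write $T_\eps(\Bk')=t+1$. Jensen's inequality gives $(1-\eta\bar\lambda_{\Bk'})^{t+1}\le\eps$, so $\eta\bar\lambda_{\Bk'}\ge x_{t+1}\ge\kappa_*y_t$. The hypothesis now gives $\eta\lambda^H_\Bk>y_t$. Since $\eta\lambda_\Bk^H\le1$, we have $t\ge1$, and
\[
\rho_\Bk(t)\le\sum_j\varpi_j(\Bk)\,G_t\Bigl(\frac1{\eta\lambda_j}\Bigr)\le G_t\Bigl(\frac1{\eta\lambda^H_\Bk}\Bigr)<\eps .
\]
Thus $T_\eps(\Bk)\le t$.

(b) Given $\kappa>\kappa_*$, choose $t$ and $0<y<y_t$ with $x_{t+1}<\kappa y$. If $1/y\ge t$, set $z_1=z_2=y$ and $w=1/2$. Otherwise set $z_1=1$, $z_2=1/t$, and define $w\in(0,1)$ by $w+(1-w)t=1/y$. With a third frequency $\bm l$, take $\eta=1$ and
\[
\phi_1=\sqrt{z_1}\bigl(\sqrt w\chi_\Bk+\sqrt{1-w}\chi_{\bm l}\bigr),\quad
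\phi_2=\sqrt{z_2}\bigl(\sqrt{1-w}\chi_\Bk-\sqrt w\chi_{\bm l}\bigr),\quad
\phi_3=\sqrt{x_{t+1}}\chi_{\Bk'}.
\]
Then $\lambda^H_\Bk=y$, $\bar\lambda_{\Bk'}=x_{t+1}$ and $T_\eps(\Bk')=t+1$. Moreover, $\rho_\Bk(t)$ equals $1$ if $t=0$ and $G_t(1/y)>\eps$ otherwise. Hence $T_\eps(\Bk)\ge T_\eps(\Bk')$.

(c) Put $L=\log(1/\eps)>2$. For $t=0,1$, the ratios $x_{t+1}/y_t$ are $1-\eps$ and $1/(1+\sqrt\eps)$. Both exceed $0.73$, whereas $\ee\eps L<0.71$. For $t\ge2$ we have $(1-1/t)^t\ge1/4>\eps$. Concavity of the logarithm gives
\[
\frac{t^t}{(t-1)^{t-1}}=\exp\Bigl(1+\int_{t-1}^t\log z\dd z\Bigr)\ge\ee\sqrt{t(t-1)}\ge\ee\,(t-0.6).
\]
Using also $z/(1-\ee^{-z})\le1+z/2+z^2/12$ at $z=L/(t+1)$, we obtain
\[
\frac1{\ee\eps y_t}\ge t-0.6+\ee^{L-1}\ge t+1+\frac L2+\frac{L^2}{36}\ge\frac L{x_{t+1}}.
\]
The middle inequality holds at $L=2$ because $\ee>2.6+1/9$, and for $L>2$ by differentiation. Thus $x_{t+1}/y_t\ge\ee\eps L$ for all $t$. The ratio tends to $\ee\eps L$ as $t\to\infty$.
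\end{proof}

At the value $\eps=0.1$ used in \cite{wg}, the constant increases from about $0.330$ to about $0.626$.

\subsection{Single-frequency targets in Legendre classes}
Weighted Fourier bases realize any order of finitely many frequencies, so low-frequency priority requires information about the basis. For Legendre classes, it suffices that the higher frequency is well resolved.

\begin{theorem}\label{thm:order}
Consider a Legendre class with support $\{0,\ldots,M-1\}^d$, where $M\ge2$. Let $\Bk\preceq\Bk'$, and suppose that
\begin{equation}\label{eq:range}
\max_i|k_i'|\le M-1-5M^{1/3}(\log M)^{2/3},
\end{equation}
or, more generally, that
\begin{equation}\label{eq:resolved}
8|k_i'|^5\bigl(1-F_M(k_i')\bigr)<1,\qquad i=1,\ldots,d .
\end{equation}
Then $\rho_\Bk(t)\le\rho_{\Bk'}(t)$ for every $t$, and hence $T_\eps(\Bk)\le T_\eps(\Bk')$ for every $\eps$. If $\alpha$ is strictly decreasing in each index on its support and $\norm\Bk<\norm{\Bk'}$, then $\rho_\Bk(t)<\rho_{\Bk'}(t)$ for every $t\ge1$.
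\end{theorem}

\begin{proof}
Assume \eqref{eq:resolved}. By Lemma~\ref{lem:shift}, it is inherited by every frequency that precedes $\Bk'$. It therefore suffices to treat a change of one coordinate from $k\ge0$ to $K=k+\pi$, where $F_M(K)>1-1/(8K^5)$. Define
\[
D_m=\frac{F_m(K)}{F_M(K)}-\frac{F_m(k)}{F_M(k)},\qquad 1\le m\le M .
\]
We claim that $D_m\le0$ for all $m$, and that $D_2<0$.

Let $m_0=\lceil K-3/2\rceil$, so that $2\le m_0<K-1/2$. If $M<K-1/2$, then \eqref{eq:gain} contradicts the lower bound on $F_M(K)$. Hence $M>m_0$. For $m\le m_0$, \eqref{eq:gain} gives
\[
\frac{F_m(K)}{F_M(K)}\le F_m(k)\le\frac{F_m(k)}{F_M(k)} .
\]
The first inequality is strict for $m=2$, since $F_2(k)>0$.

Now let $m>m_0$. If $k=0$, then $F_m(k)=F_M(k)=1$ and $D_m\le0$. Suppose that $k>0$. For $j\ge m_0$, Lemma~\ref{lem:bessel} shows that $u_j$ and $u_{j+1}$ are positive on $(0,K]$, and that
\[
(u_{j+1}/u_j)'=(1-F_{j+1})/u_j^2\ge0
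\]
there. Hence $W_j(K)/W_j(k)$ is nondecreasing in $j\ge m_0$. Consequently, once the increment
\[
D_{j+1}-D_j=\frac{W_j(K)}{F_M(K)}-\frac{W_j(k)}{F_M(k)},\qquad m_0\le j<M,
\]
is positive, it stays positive. It follows that $D_m\le\max\{D_{m_0},D_M\}=0$, which proves the claim.

With the other coordinates fixed, the relative error at coordinate value $x$ is $\sum_{j<M}b_jW_j(x)/F_M(x)$. Here $b_j$ is a weighted average of the numbers $(1-\eta\alpha_\Bj)^t$ over the other indices. The sequence $b_j$ is nondecreasing, and it is strictly increasing if $t\ge1$ and $\alpha$ is strictly decreasing. Summation by parts gives
\[
\rho_{\Bk'}(t)-\rho_\Bk(t)=-\sum_{m=1}^{M-1}(b_m-b_{m-1})D_m,
\]
and both conclusions follow.

It remains to derive \eqref{eq:resolved} from \eqref{eq:range}. Let $x=|k_i'|>0$. Then \eqref{eq:range} forces $M\ge10$. We use Siegel's extension of Kapteyn's inequality (\cite{siegel}, \cite[\S10.14]{dlmf}):
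\[
|J_\nu(x)|\le\exp\bigl(-\nu(\operatorname{artanh}z-z)\bigr),\qquad z=\sqrt{1-x^2/\nu^2},\quad 0<x\le\nu .
\]
For $\nu\ge M-1$,
\[
\nu(\operatorname{artanh}z-z)\ge\frac\nu3\Bigl(1-\frac x\nu\Bigr)^{3/2}\ge\frac{(M-1-x)^{3/2}}{3\sqrt{M-1}}\ge\frac{5^{3/2}}3\log M .
\]
By Lemma~\ref{lem:bessel}(a),(b), we get $1-F_M(x)\le u_{M-1}^2+u_M^2\le\pi xM^{-7.45}$. The left side of \eqref{eq:resolved} is therefore at most $8\pi M^{-1.45}<1$.
\end{proof}

The strict conclusion applies to the standard Legendre basis. It is stated for $\rho_\Bk$ because the integers $T_\eps(\Bk)$ and $T_\eps(\Bk')$ both equal one when $\eps$ is close to one. The next theorem gives the size of the learning times and shows that \eqref{eq:range} cannot be extended to $(1+\delta)M$ for any $\delta>0$.

\begin{theorem}\label{thm:reversal}
Let $d=1$ and use the basis $P_0,\ldots,P_{M-1}$. For $z>0$, let $Y_z$ have density proportional to $y/\sqrt{z^2-y^2}$ on $0<y<\min\{z,1\}$. Define $\tau_\eps(z)>0$ by $\mathbb E\exp(-\tau_\eps(z)/Y_z)=\eps$. If $M\to\infty$ and $|k|/M\to z$, then
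\[
\frac{\eta\,T_\eps(k)}M\longrightarrow\tau_\eps(z).
\]
On $(0,1]$ we have $\tau_\eps(z)=z\,\tau_\eps(1)$. On $[1,\infty)$ the function $\tau_\eps$ is strictly decreasing.
\end{theorem}

\begin{proof}
Let $N$ be a random degree with $\mathbb P(N=j)=W_j(k)$, and let $X$ be uniform on $[-1,1]$. The operator $\mathcal Lu=-((1-x^2)u')'$ is symmetric on $C^\infty[-1,1]$, and $\mathcal LP_j=j(j+1)P_j$. Hence, for each integer $r\ge1$,
\[
\mathbb E\bigl(N(N+1)\bigr)^r=\ip{\mathcal L^r\chi_k}{\chi_k}=k^{2r}\,\mathbb E(1-X^2)^r+O(|k|^{2r-1}).
\]
By the method of moments, $(N+1/2)/M$ converges in law to $z\sqrt{1-X^2}$. The limit has no atoms, so conditionally on $N<M$ it converges to $Y_z$.

Fix $\tau>0$ and take $t=\lfloor\tau M/\eta\rfloor$. Since $|(1-s)^t-\ee^{-st}|\le1/t$ for $0\le s\le1$,
\[
\rho_k(t)=\mathbb E\Bigl[\Bigl(1-\frac\eta{N+1/2}\Bigr)^t\Bigm|N<M\Bigr]\longrightarrow\mathbb E\,\ee^{-\tau/Y_z}.
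\]
The limit decreases strictly and continuously from one to zero as $\tau$ increases. This gives the convergence of the learning times.

For $z\le1$, $Y_z$ has the law of $zY_1$. For $1\le z<z'$, the ratio of the densities of $Y_z$ and $Y_{z'}$ is a multiple of $\sqrt{(z'^2-y^2)/(z^2-y^2)}$, which increases strictly in $y$. Thus $\mathbb E\,\ee^{-\tau/Y_z}>\mathbb E\,\ee^{-\tau/Y_{z'}}$ for all $\tau>0$, and $\tau_\eps(z)>\tau_\eps(z')$.
\end{proof}

\subsection{General targets}
We return to an arbitrary class. For $\mu>0$, define
\[
\delta_\Bk(\mu)=\norm{(\cS-\mu)(\cS+\mu)^{-1}\chi_\Bk}\in[0,1].
\]
This number is small when $\ell_\Bk$ is close to one and the local spectral measure is concentrated near $\mu$ on a logarithmic scale. It controls the interaction of $\Bk$ with all other frequencies at once.

\begin{theorem}\label{thm:general}
For every class, $f\in L^2(\Omega)$, $\Bk\in\Lambda$, $\mu>0$ and $t\in\N_0$,
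\begin{equation}\label{eq:decouple}
\bigl|e_\Bk^{(t)}+(1-\eta\mu)_+^tf_\Bk\bigr|\le3\delta_\Bk(\mu)\norm f,\qquad
|e_\Bk^{(\infty)}|\le\delta_\Bk(\mu)\norm f,
\end{equation}
where $0^0=1$. If $f_\Bk\ne0$ and $\delta_\Bk(\mu)\norm f\le\gamma|f_\Bk|$ with $10\gamma<\min\{\eps,1-\eps\}$, then
\begin{equation}\label{eq:two-sided}
\Bigl(\frac1{\eta\mu}-1\Bigr)\log\frac1{\eps+10\gamma}\le T_\eps(\Bk;f)\le1+\frac1{\eta\mu}\log\frac1{\eps-10\gamma}.
\end{equation}
\end{theorem}

\begin{proof}
Let $g(\lambda)=(1-\eta\lambda)_+^t$. Then $0\le g\le1$, and $|g'(\lambda)|\le1/\lambda$ almost everywhere. We have
\[
|g(\lambda)-g(\mu)|\le\frac{3|\lambda-\mu|}{\lambda+\mu},\qquad\lambda\ge0 .
\]
Indeed, the right side is at least one unless $\mu/2<\lambda<2\mu$. In that range, the left side is at most $|\lambda-\mu|/\min\{\lambda,\mu\}$, and $\lambda+\mu\le3\min\{\lambda,\mu\}$. The spectral theorem gives $\norm{(g(\cS)-g(\mu))\chi_\Bk}\le3\delta_\Bk(\mu)$. Since $e_\Bk^{(t)}=-\ip f{g(\cS)\chi_\Bk}$, the first bound in \eqref{eq:decouple} follows. The second follows from $\norm{(I-P_V)\chi_\Bk}\le\delta_\Bk(\mu)$, which holds because $V^\perp$ is the kernel of $\cS$.

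Under the additional hypothesis, $|e^{(t)}_\Bk-e^{(\infty)}_\Bk|/|f_\Bk|$ is within $4\gamma$ of $g(\mu)$, and $|e^{(0)}_\Bk-e^{(\infty)}_\Bk|/|f_\Bk|$ is within $\gamma$ of one. Hence, for all $t$,
\[
\bigl|R_\Bk(t)-(1-\eta\mu)_+^t\bigr|\le\frac{5\gamma}{1-\gamma}\le10\gamma .
\]
The upper bound in \eqref{eq:two-sided} follows from $(1-\eta\mu)_+^t\le\ee^{-\eta\mu t}$. The lower bound is trivial if $\eta\mu\ge1$. Otherwise, take $t=T_\eps(\Bk;f)$ and use $-\log(1-z)\le z/(1-z)$.
\end{proof}

\subsection{General targets for random ReLU$^p$ features}
Fix $p\in\N_0$ and $B\ge\sqrt d$. For $\theta=(\bm w,b)\in\Theta=\Sph\times[-B,B]$, let
\[
\phi_\theta(\bm x)=\frac{(\bm w\cdot\bm x-b)_+^p}{p!}.
\]
For $p=0$ this means the indicator of $\bm w\cdot\bm x>b$. The class consists of $\phi_{\theta_1},\ldots,\phi_{\theta_n}$, where $n\ge2$ and the $\theta_s$ are drawn independently from the uniform probability measure $P$ on $\Theta$. With $|\mathbb S^0|=2$, put
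\begin{gather*}
\beta=d+2p+1,\qquad \sigma=\frac{(2\pi)^{d-1}}{B|\Sph|},\\
\mu_\Bk=n\sigma\norm\Bk^{-\beta},\qquad
E_\Bk=\norm\Bk^{-1/2}+\Bigl(\frac{\norm\Bk^d\log n}n\Bigr)^{1/2}.
\end{gather*}
Constants in this subsection depend only on $d$, $p$ and $B$, and on $\eps$ where indicated.

\begin{theorem}\label{thm:relu}
There are constants $C$ and $C_\eps$ such that, with probability at least $1-1/n$, the following hold for all $\Bk,\Bk'\in\Lambda\setminus\{0\}$, all $f\in L^2(\Omega)$ and all $\eta\le1/\lambda_1$.
\begin{enumerate}
\item[(a)] We have $\delta_\Bk(\mu_\Bk)\le CE_\Bk$.
\item[(b)] If $f_\Bk\ne0$ and $\gamma_\Bk:=E_\Bk\norm f/|f_\Bk|\le1/(2C_\eps)$, then
\[
\Bigl|\frac{\eta\mu_\Bk\,T_\eps(\Bk;f)}{\log(1/\eps)}-1\Bigr|\le C_\eps\gamma_\Bk .
\]
\item[(c)] If $\Bk$ and $\Bk'$ satisfy the hypothesis of (b) and $\norm{\Bk'}\ge\bigl(1+C_\eps(\gamma_\Bk+\gamma_{\Bk'})\bigr)\norm\Bk$, then $T_\eps(\Bk;f)<T_\eps(\Bk';f)$.
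\end{enumerate}
\end{theorem}

The proof uses the mean operator $\bar\cS u=\int\ip u{\phi_\theta}\phi_\theta\dd P(\theta)$. The first lemma rests on the known connection between ridge functions, the Radon transform and Sobolev spaces \cite{ongie,bach23,hetian}.

\begin{lemma}\label{lem:quasimode}
Let $r=\norm\Bk\ge1$ and $\bar\mu=\sigma r^{-\beta}$. Then $\norm{(\bar\cS-\bar\mu)(\bar\cS+\bar\mu)^{-1}\chi_\Bk}\le Cr^{-1/2}$.
\end{lemma}

\begin{proof}
Let $|D|^s$ denote the Fourier multiplier $\norm{\bm\xi}^s$ on $\R^d$. Let $g$ be smooth with compact support in the interior of $\Omega$, and let $G(\bm w,y)$ be its integral over the hyperplane $\bm w\cdot\bm x=y$. Then $G(\bm w,\cdot)$ is supported in $(-B,B)$, and the corresponding transform of $\Delta g$ is $\partial_y^2G$. Integration by parts gives
\[
\ip{(-\Delta)^{p+1}g}{\phi_\theta}=\partial_b^{p+1}G(\bm w,b),\qquad
\int_{-B}^B\partial_b^{p+1}G(\bm w,b)\,\phi_\theta(\bm x)\dd b=G(\bm w,\bm w\cdot\bm x)
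\]
for $\bm x\in\Omega$. The Fourier slice theorem and polar coordinates give $\int_{\Sph}G(\bm w,\bm w\cdot\bm x)\dd\bm w=2(2\pi)^{d-1}|D|^{1-d}g(\bm x)$. Therefore
\begin{equation}\label{eq:radon}
\bar\cS(-\Delta)^{p+1}g=\sigma|D|^{1-d}g\quad\text{on }\Omega .
\end{equation}

Fix a smooth $\psi_0$ that vanishes on $(-\infty,1/4]$ and equals one on $[1/2,\infty)$. Put $\psi(\bm x)=\prod_i\psi_0(r(1-|x_i|))$ and $v=\psi\chi_\Bk$. Then $\norm{v-\chi_\Bk}\le Cr^{-1/2}$. The derivatives of $\psi$ of order $j\ge1$ are $O(r^j)$ and are supported in a set of measure $O(1/r)$. For $s\in\{\beta,2\beta\}$,
\[
\bigl|(\norm{\bm\xi}/r)^s-1\bigr|\le\sum_{j=1}^s\binom sj\frac{\norm{\bm\xi-\Bk}^j}{r^j}.
\]
Since the Fourier transform of $v$ is a multiple of $\widehat\psi(\bm\xi-\Bk)$, Plancherel's theorem yields
\begin{equation}\label{eq:multiplier}
\norm{(|D|/r)^sv-v}_{L^2(\R^d)}\le C\sum_{j=1}^sr^{-j}\norm{|D|^j\psi}_{L^2(\R^d)}\le Cr^{-1/2}.
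\end{equation}
Let $u=r^{-2\beta}(-\Delta)^\beta v$. By \eqref{eq:radon} with $g=r^{-2\beta}(-\Delta)^{\beta-p-1}v$, we have $\bar\cS u=\bar\mu(|D|/r)^\beta v$ on $\Omega$. Thus \eqref{eq:multiplier} gives
\[
\norm{u-\chi_\Bk}+\bar\mu^{-1}\norm{(\bar\cS-\bar\mu)u}\le Cr^{-1/2}.
\]
The left side dominates the norm in the statement, because $\norm{(\bar\cS-\bar\mu)(\bar\cS+\bar\mu)^{-1}}\le1$ and $\norm{(\bar\cS+\bar\mu)^{-1}}\le1/\bar\mu$.
\end{proof}

We pass to finite width through leverage scores, and we bound these by test functions, as in \cite{bach17,avron}. One-dimensional leverage scores for features of this type are computed in \cite{bach23}.

\begin{lemma}\label{lem:leverage}
Let $r\ge1$ and $\bar\mu=\sigma r^{-\beta}$. Then $\norm{(\bar\cS+\bar\mu)^{-1/2}\phi_\theta}^2\le C_0r^d$ for every $\theta\in\Theta$.
\end{lemma}

\begin{proof}
Define $\Phi c=\int c(\theta')\phi_{\theta'}\dd P(\theta')$ for $c\in L^2(P)$. Since $\bar\cS=\Phi\Phi^*$, we have $\norm{(\bar\cS+\bar\mu)^{-1/2}\Phi}\le1$. Hence
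\begin{equation}\label{eq:test}
\norm{(\bar\cS+\bar\mu)^{-1/2}\phi_\theta}\le\norm c_{L^2(P)}+\bar\mu^{-1/2}\norm{\phi_\theta-\Phi c}.
\end{equation}
Write $\theta=(\bm w,b)$. Choose a linear isometry $U:\R^{d-1}\to\bm w^\perp$ and a sign $\varsigma$ with $\varsigma b\le0$. For $\bm z=(\bm z',z_d)\in[0,1]^d$, put
\[
\theta(\bm z)=\Bigl(\frac{\bm w+U\bm z'}{\sqrt{1+\norm{\bm z'}^2}},\ b+\varsigma z_d\Bigr)\in\Theta .
\]
This map is injective, and its Jacobian is bounded below uniformly in $\theta$. Fix a polynomial $\zeta$ such that $\int_{[0,1]^d}\zeta q=q(0)$ for all polynomials $q$ of degree at most $p$. A change of variables shows that
\[
\int_{[0,1]^d}\zeta(\bm z)\,\phi_{\theta(\bm z/r)}\dd\bm z=\Phi c
\quad\text{for some $c$ with}\quad\norm c_{L^2(P)}^2\le Cr^d .
\]
For $\bm z\in[0,1/r]^d$ and $\bm x\in\Omega$, the argument of the activation differs from $\bm w\cdot\bm x-b$ by at most $C'/r$. If $|\bm w\cdot\bm x-b|>C'/r$, it keeps its sign. Then $\bm z\mapsto\phi_{\theta(\bm z)}(\bm x)$ is smooth on this cube with uniformly bounded derivatives, and Taylor's theorem gives $|\phi_\theta-\Phi c|(\bm x)\le Cr^{-p-1}$. The remaining slab has measure $O(1/r)$, and both functions are $O(r^{-p})$ on it. Thus
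\[
\norm{\phi_\theta-\Phi c}^2\le Cr^{-2p-1}=C\sigma^{-1}\bar\mu\,r^d,
\]
and \eqref{eq:test} proves the lemma.
\end{proof}

We also need the following inequality of Oliveira \cite[Lemma~1 and the remark after it]{oliveira}. Let $Y_1,\ldots,Y_n$ be independent, identically distributed vectors in a separable Hilbert space, with $\norm{Y_1}^2\le H$ and $\norm{\mathbb EY_1Y_1^*}\le1$. Then, for $\tau\ge0$,
\begin{equation}\label{eq:oliveira}
\mathbb P\Bigl(\Bigl\|\frac1n\sum_{s=1}^nY_sY_s^*-\mathbb EY_1Y_1^*\Bigr\|\ge\tau\Bigr)\le(2n)^2\exp\Bigl(-\frac{n\tau^2}{16H+8H\tau}\Bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
(a) Write $r=\norm\Bk$, $\bar\mu=\mu_\Bk/n$ and $\tau=C_1(r^d\log n/n)^{1/2}$, with $C_1\ge1$ to be chosen. Since $\delta_\Bk\le1$, only frequencies with $r\ge1$ and $\tau\le1/2$ need to be considered. They satisfy $r^d\le n$, so there are at most $2^dn$ of them.

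For each one, let $\mathcal A=\bar\cS+\bar\mu$ and apply \eqref{eq:oliveira} to $Y_s=\mathcal A^{-1/2}\phi_{\theta_s}$. By Lemma~\ref{lem:leverage}, the operator
\[
\mathcal X=\mathcal A^{-1/2}(\cS/n-\bar\cS)\mathcal A^{-1/2}
\]
has norm at most $\tau$, except with probability at most $4n^{2-C_1^2/(20C_0)}$. For large $C_1$, these probabilities sum to at most $1/n$. Outside the exceptional events, the identity $\cS/n+\bar\mu=\mathcal A^{1/2}(I+\mathcal X)\mathcal A^{1/2}$ gives
\[
\norm{\mu_\Bk(\cS+\mu_\Bk)^{-1}-\bar\mu\mathcal A^{-1}}\le\norm{(I+\mathcal X)^{-1}-I}\le2\tau .
\]
Since $(\cS-\mu)(\cS+\mu)^{-1}=I-2\mu(\cS+\mu)^{-1}$, Lemma~\ref{lem:quasimode} yields $\delta_\Bk(\mu_\Bk)\le Cr^{-1/2}+4\tau$.

(b) Let $C$ be the constant in (a). We first show that $\eta\mu_\Bk$ is small. Choose $\Bk_0\in\Lambda$ with $16C^2\le\norm{\Bk_0}\le16C^2+\pi\sqrt d$. Since $E_\Bk\le\gamma_\Bk\le1/(2C_\eps)$, a large choice of $C_\eps$ ensures that $\norm\Bk\ge\norm{\Bk_0}$ and $CE_\Bk\le1/4$. Then $\delta_{\Bk_0}(\mu_{\Bk_0})\le1/2$ by (a). This forces $\lambda_1\ge\mu_{\Bk_0}/3$, because $|\lambda-\mu|/(\lambda+\mu)>1/2$ for $0\le\lambda<\mu/3$. Hence
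\[
\eta\mu_\Bk\le3\bigl(\norm{\Bk_0}/\norm\Bk\bigr)^\beta\le C''\gamma_\Bk .
\]
Enlarge $C_\eps$ so that $20C\gamma_\Bk\le\min\{\eps,1-\eps\}$. Theorem~\ref{thm:general} with $\gamma=C\gamma_\Bk$ gives
\[
(1-C''\gamma_\Bk)\log\frac1{\eps+10C\gamma_\Bk}\le\eta\mu_\Bk T_\eps(\Bk;f)\le C''\gamma_\Bk+\log\frac1{\eps-10C\gamma_\Bk}.
\]
Both bounds equal $\log(1/\eps)+O_\eps(\gamma_\Bk)$, which proves (b).

(c) By (b),
\[
\frac{T_\eps(\Bk;f)}{T_\eps(\Bk';f)}\le\Bigl(\frac{\norm\Bk}{\norm{\Bk'}}\Bigr)^\beta\,\frac{1+C_\eps\gamma_\Bk}{1-C_\eps\gamma_{\Bk'}}
\le\Bigl(\frac{\norm\Bk}{\norm{\Bk'}}\Bigr)^\beta\bigl(1+2C_\eps(\gamma_\Bk+\gamma_{\Bk'})\bigr).
\]
The last expression is less than one, since $\beta\ge2$.
\end{proof}

For a target with $N$ components of equal modulus, $\gamma_\Bk=\sqrt N E_\Bk$. The number of components may therefore grow, as long as
\[
N=o\Bigl(\min\Bigl\{\norm\Bk,\ \frac{n}{\norm\Bk^d\log n}\Bigr\}\Bigr)
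\]
at the frequencies being compared. The frequency range in (a) is optimal up to the logarithm. Indeed, every class satisfies $\sum_\Bk\ell_\Bk\le n$ and $\ell_\Bk\ge1-\delta_\Bk(\mu)^2$. Hence at most $4n/3$ frequencies can have $\delta_\Bk(\mu_\Bk)\le1/2$.

\section{Conclusion}\label{sec:conclusion}
We determined the optimal constant in the spectral-mean criterion of Wang and Gu and proved frequency order without spectral comparison conditions for two families. In Legendre classes the order holds at every iteration and between adjacent frequencies, up to the resolution limit of the basis. For random ReLU$^p$ features, an explicit learning-time law orders the components of a general target within one run.

The two results have different limitations. The Legendre order is coordinatewise, and it concerns separate runs or averages over random signs. The ReLU$^p$ order is Euclidean and holds in a single run, but it requires a small relative gap and a lower bound on the amplitudes, and its constants depend on the dimension. It would be interesting to remove the logarithm from its frequency range, and to decide whether an exact inequality like Lemma~\ref{lem:shift} holds for other bases.

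\end{document}
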